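\documentclass[letterpaper,12pt]{article}
\usepackage{amsmath,amssymb,times}
\newtheorem{claim}{Claim}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\pop}[1]{\mathrm{#1}}
\newcommand{\XY}{\pop{XY}}
\newcommand{\AB}{\pop{AB}}
\newcommand{\AC}{\pop{AC}}
\newcommand{\BC}{\pop{BC}}
\newcommand{\asp}{\alpha_{\mathrm{spread}}}
\newcommand{\aall}{\alpha_{\mathrm{all}}}

\begin{document}

\title{An analytical study of multilocus methods under gene flow:
Optimal decay rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gene flow and ancestral population structure can mislead the standard
coalescent-based methods when the species tree has a short branch.
We show that the tree can still be recovered from loci of finite length,
without fitting a demographic model, at levels of gene flow that do not
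shrink with the branch. For a branch of length $f$ and loci of $k$ sites,
we determine the minimax decay rate of the failure probability,
provided no three speciations are nearly simultaneous.
Above a critical locus length it is of order $f\min\{1,f\sqrt k\}$,
the rate previously obtained for isolated, randomly mating species.
Below that length it falls exponentially, and below a second critical
length the tree is not identifiable. We also show that rapid radiations
are strictly harder, but still require only polynomially many loci when
the demography is smooth enough.
\end{abstract}

\section{Introduction}

Roch~\cite{Roch13} ranked seven multilocus methods by the exponential
rate at which their failure probability decays with the number of loci.
For three taxa, exact gene trees and a short internal branch of length $f$,
maximum likelihood and GLASS~\cite{MR10} have a rate of order $f$.
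Methods based on topology counts or average coalescence times have a rate of
order $f^2$. The advantage of GLASS comes from a minimum over loci,
which makes it fragile. That paper asked for an analysis that includes
gene tree estimation error, and also raised the cases of more taxa and of
varying population sizes.

Under the multispecies coalescent, the effect of estimation error has since
been studied in~\cite{DNR15,MR17,DMNR22,ZY21}. In particular, Mossel and
Roch~\cite{MR17} replaced the minimum by a low quantile. They showed that
order $1/(f^2\sqrt k)$ loci of $k$ sites are necessary and sufficient for
distance-based methods when $k$ is a power of $1/f$ smaller than $f^{-2}$.
These results assume that species are isolated from each other and mate
at random. With gene flow~\cite{SYA16,LK18,JFRY20} or subdivided
ancestors~\cite{SP08,DR16}, standard methods can converge to a wrong tree.
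Short branches are the most exposed, since their signal vanishes with $f$
while the bias does not. Existing remedies use the symmetry that remains
when only sister species exchange migrants~\cite{LK18}, or fit a specified
parametric model~\cite{DZY17}. There are also guarantees for random
horizontal transfer, in a model without lineage sorting~\cite{DaRo16}.
We know of no decay rate for sequence data under unknown gene flow.

In this paper we derive the optimal rate over a nonparametric class of
models that allows migration between any species, any number of demes,
and population sizes that change over time. We use the fact that a speciation
creates a {\it jump} in the density of pairwise coalescence times. Without gene
flow the jump is at the left end of the support, where a minimum or a low
quantile finds it. Gene flow moves the end of the support but leaves the
jump in place. We show that jumps can be located far more accurately than
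any single locus can be dated, and we prove matching limits for all methods,
including those that use full alignments.

Our method follows the two-stage, zero-crossing approach to change-point
estimation from indirect data of Goldenshluger, Tsybakov and
Zeevi~\cite{GTZ06}; see also~\cite{Neumann97}. That smoothness on each side of
a jump helps to locate it from low frequencies is known in Fourier
analysis~\cite{Batenkov15}. Our converse uses the moment-matching
technique~\cite{LNS99}. For radiations we use the Tur\'an--Nazarov inequality,
which was applied to coalescence times in~\cite{KKMMR18}.

\section{Materials and Methods}

\subsection{Coalescent models with gene flow}

A {\it model} consists of a rooted, binary, ultrametric species tree on $n\ge3$
species and a probability distribution on ultrametric gene trees with one leaf
per species. Time runs backwards from the present. For species $\pop X$ and
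$\pop Y$, we write $\tau_\XY$ for their divergence time and $T_\XY$ for the
coalescence time of their lineages.

The data are $L$ independent loci. At each locus a gene tree is drawn, and $k$
sites evolve on it independently under the Jukes--Cantor model. We scale time so
that the transition matrix over a duration $u$ has entries
$\frac14+(\one_{a=b}-\frac14)e^{-u}$. Two lineages that coalesce at time $u$
then differ at a site with probability
$$
q(u)=\tfrac34(1-e^{-2u}).
$$

Fix a time window $I=[u_-,u_+]\subset(0,\infty)$, a margin $0<d<|I|/2$, an integer
$\beta\ge0$, a bound $M>0$, and levels $0<\eta<\lambda<\Lambda$ with
\begin{equation}\label{eq:levels}
\theta_-:=\frac{\eta}{\lambda}\ <\ \theta_+:=\frac{\lambda-\eta}{\Lambda-\eta}.
\end{equation}
We consider the models whose internal branches have length at least $f$, whose
speciation times lie in $[u_-+d,u_+-d]$, and which satisfy the following for
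every pair of species.
\begin{enumerate}
\item[(A1)] On $I$, the time $T_\XY$ has a density $g_\XY\le\Lambda$. On each
subinterval free of speciation times, the derivatives of $g_\XY$ of orders
$1,\ldots,\beta$ exist and are continuous and bounded in absolute value by $M$.
\item[(A2)] We have $g_\XY\le\eta$ on $[u_-,\tau_\XY)$ and $g_\XY\ge\lambda$ on
$(\tau_\XY,\tau_\XY+d)$.
\end{enumerate}
Nothing is assumed outside $I$. Condition (A2) says that two lineages coalesce
less often through gene flow than they do on entering their common ancestor. Some
such condition is needed to distinguish a boundary between species from a boundary
between demes. Note that $\eta$ stays fixed as $f\to0$.

\paragraph{Examples}
Consider a structured coalescent~\cite{Notohara90} in which each species is a
union of demes and lineages can migrate between any two demes. The
probabilities of the positions of two uncoalesced lineages solve a linear
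differential equation, and $g_\XY$ is a linear function of them. Differentiating
this equation gives (A1) whenever, between speciations, the coalescence rates, the
migration matrix (in row-sum norm) and their first $\beta$ derivatives are
continuous and bounded. The number of demes plays no role. If the rates are
constant between speciations, as in the isolation-with-migration model,
then (A1) holds for every $\beta$, with $M$ depending on $\beta$.

For instance, take one deme per species and a common coalescence rate $\Lambda$.
Let $\pi<1$ be a lower bound on the probability that neither of two lineages
migrates before time $u_+$. Then (A2) holds with $\eta=\Lambda(1-\pi)$ and
$\lambda=\Lambda\pi e^{-\Lambda d}$. Condition~\eqref{eq:levels} holds for small $d$
as soon as $\pi>2/3$, however asymmetric the migration is.

\paragraph{Spread models}
The results involve the time scale
$$
w=f^{1/(\beta+1)}.
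$$
Up to a constant, this is the width of the narrowest bump of mass $f$ that (A1)
allows. We call a model {\it spread} if no time interval of length $\sqrt w$
contains three speciation events. Every three-taxon model is spread. On larger
trees the condition permits many short branches, but excludes clusters of them.

\subsection{A multilocus method based on jumps}

We outline our method, which we call JUMP. It uses only pairwise mismatch counts,
together with $f$ and the fixed parameters above. The appendix gives its full
definition.

\paragraph{Probes}
For a pair of species, a time $x$, a scale $s$ and a kernel $K$, we construct a
bounded function of the two sequences whose expectation given $T_\XY$ is close to
$K((T_\XY-x)/s)$. We average it over loci.

\paragraph{First stage}
A nonnegative kernel gives a smoothed estimate of $g_\XY$. We record the first
time at which it reaches $(\eta+\lambda)/2$. These times resolve every triple of
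species whose internal branch is not small compared with the scale.

\paragraph{Second stage}
In the remaining triples, the two speciations are blurred into a single jump. We
use a kernel whose low-order moments vanish on each side of $x$ separately. This
removes the unknown demography on both sides, and the probe changes sign near a
weighted average of the two speciation times. The sister pair gives the most
weight to the more recent speciation, so its probe changes sign first.

\subsection{Minimax decay rates}

The decay rate of a method on a model is
$$
\liminf_{L\to+\infty}-\frac1L\ln\P[\text{the rooted topology returned is wrong}].
$$
We let $\aall(f,k)$ be the supremum, over all methods, of the infimum of this rate
over the models above. We define $\asp(f,k)$ likewise for spread models.

Throughout, $f$ is smaller than a suitable constant. Constants, written $c$ and
$C$, are positive and may change from line to line. They may depend on $n$ and on
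the fixed parameters, but not on $f$, $k$ or $L$. The negative results use
explicit structured coalescents, for which we need
\begin{equation}\label{eq:room}
4(n-1)^2\lambda|I|<1.
\end{equation}
The positive results do not require~\eqref{eq:room}.

\section{Results}

Each claim below is proved in the appendix.

\subsection{An inconsistency result}

We first confirm that the failures reported in~\cite{JFRY20} occur within our class.

\begin{claim}[Standard methods]\label{c:fail}
Let $n=3$ and assume~\eqref{eq:room}. There is a model in the class on which all
seven methods of~\cite{Roch13} (ML under the multispecies coalescent, GLASS/MT,
$R^*$, STAR, MDC, STEAC and SC) converge to a wrong topology, even when given exact
gene trees.
\end{claim}

\subsection{Decay rates}

\paragraph{Spread models}
Our main result is the following pair of matching bounds.

\begin{claim}[JUMP]\label{c:jump}
If $k\ge C/w$, then on every spread model JUMP fails with probability at most
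$$
\frac{Cn^2}{f}\exp\left(-c\,L\,f\min\{1,f\sqrt k\}\,e^{-C/(kw^2)}\right).
$$
The constants do not depend on $n$. If $\beta=0$, the bound holds whether or not the
model is spread.
\end{claim}

\begin{claim}[All methods]\label{c:converse}
Assume~\eqref{eq:room}. For every $k$,
$$
\asp(f,k)\le C\,f\min\{1,f\sqrt k\}\,e^{-c/(kw^2)}.
$$
If $k\le c/w$, there are two spread models with different topologies under which
the alignments have exactly the same distribution.
\end{claim}

Under~\eqref{eq:room} there are therefore four regimes.
\begin{center}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|l}
Locus length & Order of $\asp(f,k)$\\ \hline
$k\ge f^{-2}$ & $f$\\
$f^{-2/(\beta+1)}\le k\le f^{-2}$ & $f^2\sqrt k$\\
$Cf^{-1/(\beta+1)}\le k\le f^{-2/(\beta+1)}$ &
$f^2\sqrt k\,\exp\left(-\Theta(f^{-2/(\beta+1)}/k)\right)$\\
$k\le cf^{-1/(\beta+1)}$ & $0$
\end{tabular}
\end{center}

\paragraph{Radiations}
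We now drop the assumption that the model is spread. For $\beta=0$ the table
applies to $\aall$ as well. In particular $\aall(f,k)\ge cf$ for every $\beta$ when
$k\ge f^{-2}$. For shorter loci, smoothness still gives a polynomial rate, but
the exponent must grow with the number of taxa.

\begin{claim}[Radiations]\label{c:rad}
\mbox{}
\begin{enumerate}
\item[(a)] For every $n$ and $\kappa>0$ there are $\beta_0$ and $C_0$ such that, if
$\beta\ge\beta_0$ and $f$ is small enough, then $\aall(f,k)\ge f^{C_0}$ for all
$k\ge f^{-\kappa}$.
\item[(b)] Assume~\eqref{eq:room}. For every $\beta$ and every $k\le f^{-2}$,
$$
\aall(f,k)\le C f\,(f\sqrt k)^{2n-5}.
$$
\end{enumerate}
\end{claim}

\section{Discussion}

The first line of the table is the rate of GLASS on exact gene
trees~\cite{Roch13}. The second corresponds to the trade-off of~\cite{MR17}. Both
were derived for isolated, randomly mating species, and both survive unknown gene
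flow and structure. Suppose, for example, that migration and coalescence rates
are bounded and constant between speciations, and that (A2) holds. Then $\beta$
can be taken as large as we like. For any fixed $\kappa>0$ and
$f^{-\kappa}\le k\le f^{-2}$, a spread tree is recovered with high probability from
$$
O\left(\frac{\ln(n/f)}{f^2\sqrt k}\right)
$$
loci. In this range the branch is shorter than the error, of order $k^{-1/2}$,
in dating a single locus.

The two critical lengths have a simple interpretation. The branch contributes
mass of order $f$ to the density of the sister pair. The demography can offset it with
a smooth dip of width $w$. A single locus resolves that width when
$k\ge w^{-2}$. With shorter loci it can be resolved only by deconvolution, at an
exponential cost. Finally, $k$ sites determine only $O(k)$ moments, and these
cannot resolve the dip at all when $k$ is much smaller than $1/w$.

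Under the multispecies coalescent, a tree can be resolved one triple at a time
without regard to other speciations. Claim~\ref{c:rad}(b) shows that this is no
longer so in our class. Each nearby speciation lets the rates change abruptly,
and each such change can hide one more moment of the signal.

Several questions remain. Our constants are not sharp, and JUMP is tuned using
$f$ and the parameters of the class. For radiations, our exponent $C_0$ is
exponential in $n$, the converse is linear in $n$, and we make no claim about
running time. We have also assumed a molecular clock shared by all loci. Rate
variation between loci would smooth out the jump and calls for other ideas.

\appendix

\section{Proofs}

\subsection{Probes}

\paragraph{Definitions}
Fix a pair of species and write $T$ and $g$ for its coalescence time and density. Put
$$
I'=[u_-+d/2,\,u_+-d/2],\qquad p=2\beta+3,\qquad h=\lfloor k/2\rfloor.
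$$
Let $\mathcal K$ be the space of real functions
$K(y)=\int\hat K(\xi)e^{i\xi y}d\xi$ with $\hat K$ smooth and compactly supported
in $(-1,1)$. These functions decay faster than any power. For a small $\delta>0$,
we call a scale $s$ {\it admissible} if
$$
\frac1{\delta k}\le s\le\frac{\delta}{\sqrt k}.
$$
This forces $k\ge\delta^{-4}$ and $s\le\delta^3$.

Let $Z_j$ indicate that the two sequences differ at site $j$. Given $T$, the $Z_j$
are independent with mean $q(T)$. For $x\in I'$, let
$$
\mathcal A=\Big\{\Big|\frac1h\sum_{j\le h}Z_j-q(x)\Big|\le k^{-1/2}\Big\},
\qquad \psi(u)=\P[\mathcal A\mid T=u].
$$
The {\it probe} with kernel $K\in\mathcal K$ at scale $s$ is
$$
U_{K,x}=\frac{\one_{\mathcal A}}{\psi(x)}\int\hat K(\xi)
\prod_{j=h+1}^{2h}\left(1+\frac{i\xi\,(Z_j-q(x))}{h\,s\,q'(x)}\right)d\xi .
$$
It is real because $\hat K(-\xi)=\overline{\hat K(\xi)}$. Its {\it response} is
$R_{K,x}(y)=\E[U_{K,x}\mid T=x+sy]$, and its average over loci is $\bar U_{K,x}$.

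\begin{lemma}\label{l:probe}
Fix $K\in\mathcal K$. For $\delta$ small, $s$ admissible and $x\in I'$, the following
hold with constants independent of $\delta$.
\begin{enumerate}
\item[(i)] If $x+sy\in I$ then $|R_{K,x}(y)|\le C(1+|y|)^{-p}$. Moreover,
$$
\E U_{K,x}=\int_I R_{K,x}\Big(\frac{u-x}{s}\Big)g(u)\,du+O(s^p).
$$
\item[(ii)] As $\delta\to0$, $R_{K,x}(y)\to K(y)$, uniformly in $x$, $s$, $k$ and
bounded $y$.
\item[(iii)] If $k\le f^{-2}$ and $0<\eps\le1$, then
$$
\P\big[|\bar U_{K,x}-\E U_{K,x}|>\eps f\big]
\le2\exp\left(-c\,\eps^2Lf^2\sqrt k\,e^{-C/(ks^2)}\right).
$$
\end{enumerate}
\end{lemma}

\paragraph{Proof}
The inequalities of Chebyshev, Hoeffding and Pinsker give, respectively,
\begin{equation}\label{eq:psi}
\psi(x)\ge\tfrac14,\qquad
\psi(u)\le e^{1-h(q(u)-q(x))^2/2},\qquad
|\psi(u)-\psi(x)|\le C\sqrt k\,|u-x|.
\end{equation}
Let $u=x+sy$ and $z=(q(u)-q(x))/(sq'(x))$. By independence of the sites,
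\begin{equation}\label{eq:response}
R_{K,x}(y)=\frac{\psi(u)}{\psi(x)}\int\hat K(\xi)\Big(1+\frac{i\xi z}{h}\Big)^hd\xi .
\end{equation}
When $|z|>1$, we integrate by parts $p$ times, differentiating $\hat K$. Each step
raises the power by one and gains a factor of modulus at most $1/|z|$. For
$h\ge p$ we have $|1+i\xi z/h|^{h+p}\le e^{z^2/h}$. So, for all $z$, the integral
is at most $C(1+|z|)^{-p}e^{z^2/h}$ in modulus. Admissibility gives
$hsq'(x)\ge\sqrt2$ for small $\delta$, and then $\psi(u)\le e^{1-z^2/h}$
by~\eqref{eq:psi}. Hence $|R_{K,x}(y)|\le C(1+|z|)^{-p}$. Since $|z|\ge c|y|$ for
$u\in I$ and $|z|\ge c/s$ for $u\notin I$, we get (i).

For bounded $y$ and $\delta\to0$, we have $z\to y$, $h\to\infty$ and
$\psi(u)/\psi(x)=1+O(\delta|y|)$. So (ii) follows from~\eqref{eq:response}.

Each factor in the definition of $U_{K,x}$ has squared modulus at most
$1+C/(hs)^2$. Thus $|U_{K,x}|\le B\one_{\mathcal A}$ with $B=Ce^{C/(ks^2)}\ge1$.
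By~\eqref{eq:psi} and $g\le\Lambda$, we have $\P[\mathcal A]\le Ck^{-1/2}$, so the
variance is at most $CB^2k^{-1/2}$. Also $B\eps f\le B^2k^{-1/2}$. Bernstein's
inequality gives (iii). \hfill$\Box$

\paragraph{One-sided moments}
Let $\beta\ge1$. Consider the $2\beta+1$ linear functionals
\begin{equation}\label{eq:functionals}
K(0),\qquad\int_0^\infty K(y)y^jdy,\qquad\int_{-\infty}^0K(y)y^jdy
\qquad(0\le j<\beta).
\end{equation}
They are linearly independent on $\mathcal K$. Indeed, a linear combination of them
is a tempered distribution made of an atom $a$ at $0$ and polynomials $P_+$ and $P_-$
on the two half-lines. If it annihilates $\mathcal K$, its Fourier transform vanishes on
$(-1,1)$. Away from $0$ this transform is
$a+\sum_j(P_+-P_-)^{(j)}(0)(i\xi)^{-j-1}$, so $a=0$ and $P_+=P_-$. The transform of a
polynomial is supported at $0$, so $P_+=0$.

Choose $K_0,\ldots,K_{2\beta}\in\mathcal K$ dual to~\eqref{eq:functionals}, with
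$K_0(0)=1$. Apply the functionals to the responses $R_{K_a,x}$, restricting the
integrals to $x+sy\in I$. By Lemma~\ref{l:probe}(i) and (ii), the resulting matrix
tends to the identity as $\delta\to0$, uniformly in $x$, $s$ and $k$. Inverting it
gives a combination
$$
S_x=\sum_a c_a(x)\,U_{K_a,x},\qquad (c_a(x))_a\to(1,0,\ldots,0),
$$
whose response $R_x$ satisfies, exactly,
\begin{equation}\label{eq:vanish}
\int_{u_-}^xR_x\Big(\frac{u-x}s\Big)P(u)\,du
=\int_x^{u_+}R_x\Big(\frac{u-x}s\Big)P(u)\,du=0
\end{equation}
for every polynomial $P$ of degree less than $\beta$. Parts (i) and (ii) of the lemma
hold for $S_x$, with limit $K_0$.

\subsection{JUMP}

We prove Claim~\ref{c:jump}. By discarding sites, we may assume that $k\le f^{-2}$.

\paragraph{Definitions}
Fix $H\in\mathcal K$ with $H\ge0$ and $\int H=1$. For instance, normalize the square
of a function in $\mathcal K$ with spectrum in $(-\frac12,\frac12)$. Put
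$\eps_0=(\lambda-\eta)/8$ and choose $y_0$ with
$\Lambda\int_{|y|>y_0}H\le\eps_0$. Let $\gamma=\theta_+-\theta_-$.

We choose three small constants in order. The first, $\eps$, is fixed at the end of the
proof. The second, $\rho$, satisfies $6(y_0+1)\rho\le1$ and, if $\beta\ge1$,
$$
|K_0(y)-1|\le\eps\qquad\text{for }|y|\le6(y_0+1)\rho.
$$
The third, $\delta\le\eps$, is small enough for the uses of Lemma~\ref{l:probe} below. Put
$$
s=\delta\min\{w,k^{-1/2}\},\qquad s_1=\rho s,\qquad r_0=(y_0+1)s_1 .
$$
Both $s$ and $s_1$ are admissible when $k\ge1/(\rho\delta^2w)$ and $f$ is small. Also
$s_1\ge\rho\delta f$. Take a grid in $I'$ with spacing
$f\min\{\rho\delta,\gamma/3\}$. The method is as follows.
\begin{enumerate}
\item For each pair, let $\hat\tau_\XY$ be the first grid point $x$ at which
$\bar U_{H,x}/s_1\ge(\eta+\lambda)/2$, using the scale $s_1$.
\item For each triple whose three estimates span more than $2r_0$, declare the pair
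with the smallest estimate to be sisters.
\item For each other triple, let $x_0$ be its smallest estimate and let
$V=[x_0-3r_0,x_0+3r_0]$. Scan the grid points of $V$ in increasing order, using the
scale $s$. Declare the first pair for which $\bar S_x\ge0$ to be sisters.
\item Return the tree that displays these triples. If a step cannot be carried out,
return an arbitrary tree.
\end{enumerate}

Let $\eps'=\min\{\eps,\eps_0\rho\delta\}$. We work on the event that each of the
$O(n^2/f)$ probe averages on the grid is within $\eps'f$ of its mean. Since
$1/(ks_1^2)\le C+C/(kw^2)$, Lemma~\ref{l:probe}(iii) and a union bound show that the
complement of this event satisfies the bound in the claim. It remains to show that
every triple is resolved correctly.

\paragraph{First stage}
By Lemma~\ref{l:probe}(i) and (ii), for small $\delta$,
$$
\left|\frac{\bar U_{H,x}}{s_1}
-\frac1{s_1}\int_IH\Big(\frac{u-x}{s_1}\Big)g_\XY(u)\,du\right|\le2\eps_0 .
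$$
By (A2), $\bar U_{H,x}/s_1$ is therefore at most $\eta+3\eps_0$ for
$x\le\tau_\XY-y_0s_1$. It is at least $\lambda-3\eps_0$ for
$x\in[\tau_\XY+y_0s_1,\tau_\XY+r_0]$, an interval that contains a grid point. Hence
$$
|\hat\tau_\XY-\tau_\XY|\le r_0 .
$$

Consider a triple with topology $\AB|\pop C$. Put $\tau_1=\tau_\AB$,
$\tau_2=\tau_\AC=\tau_\BC$ and $t=\tau_2-\tau_1\ge f$. If a wrong pair has the
smallest estimate, then all three estimates lie in $[\tau_2-r_0,\tau_2+r_0]$. So
Step~2 makes no error. If the triple reaches Step~3, then $t\le4r_0$ and
$[\tau_1,\tau_2]\subset V$. For $\beta=0$ this is impossible, because
$4r_0<s\le f$, and the proof is complete in that case.

\paragraph{Second stage}
Suppose that the triple reaches Step~3. Fix one of its pairs, with density $g$, and a
grid point $x\in V$. The length of $V$ is at most $s$, which is less than $\sqrt w/2$.
Since the model is spread, $\tau_1$ and $\tau_2$ are the only speciation times within
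distance $\sqrt w/2$ of $x$. Define
$$
J_1=g(\tau_1+)-g(\tau_1-),\qquad J=g(\tau_2+)-g(\tau_1-),\qquad\theta=J_1/J .
$$
By (A2), $J\ge\lambda-\eta$. Writing $g_-=g(\tau_1-)\in[0,\eta]$ for the pair in question,
\begin{equation}\label{eq:theta}
\theta_\AB\ge\frac{\lambda-g_-}{\Lambda-g_-}\ge\theta_+,\qquad\quad
\theta_\AC,\ \theta_\BC\le\frac{\eta-g_-}{\lambda-g_-}\le\theta_- .
\end{equation}

For $u<x$, let $G(u)$ be the left Taylor polynomial of degree $\beta-1$ of $g$ at
$\tau_1$. For $u>x$, let it be the right Taylor polynomial at $\tau_2$.
By~\eqref{eq:vanish},
$$
\E S_x=\int_IR_x\Big(\frac{u-x}s\Big)\big(g(u)-G(u)\big)\,du+O(s^p).
$$
Let $V_x\subset V$ be the smallest interval containing $x$, $\tau_1$ and $\tau_2$.
We split the integral into three parts.
\begin{enumerate}
\item Where $|u-x|>\sqrt w/2$, we have $|g-G|\le C$. This part is at most
$Cs(s/\sqrt w)^{p-1}\le Cs^{\beta+2}$, since $s\le w$.
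\item Where $|u-x|\le\sqrt w/2$ and $u\notin V_x$, Taylor's theorem gives
$|g-G|\le C(s+|u-x|)^\beta$. This part is at most $Cs^{\beta+1}$.
\item On $V_x$ the response is $1+O(\eps)$, by the choices of $\rho$ and $\delta$, and
$$
g(u)-G(u)=J_1\one_{\tau_1<u<\tau_2}+J(\one_{u>\tau_2}-\one_{u>x})+O(s).
$$
This part is $J_1t+J(x-\tau_2)+O(\eps|V_x|)$.
\end{enumerate}
Write $x=\tau_2-rt$, so that $|V_x|\le t(1+|r|)$. We have
$s^{\beta+1}\le\delta f\le\eps t$, and the sampling error is $O(\eps t)$. Therefore
\begin{equation}\label{eq:linear}
\frac{\bar S_x}{Jt}=\theta-r+O\big(\eps(1+|r|)\big),
\end{equation}
where the implied constant does not depend on $\eps$, $\rho$ or $\delta$.

We now fix $\eps$ small in terms of $\gamma$ and this constant.
By~\eqref{eq:theta} and~\eqref{eq:linear}, the pairs $\AC$ and $\BC$ have
$\bar S_x<0$ whenever $r\ge\theta_-+\gamma/3$. The pair $\AB$ has $\bar S_x>0$ whenever
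$\theta_-+\gamma/3\le r\le\theta_-+2\gamma/3$. This last range corresponds to a
subinterval of $[\tau_1,\tau_2]$ of length at least $\gamma f/3$, so it contains a grid
point. The scan proceeds by decreasing $r$, so it selects $\AB$. \hfill$\Box$

\subsection{Contact zones}

The negative results use the following structured coalescent.

\paragraph{Construction}
Each species has $n-1$ demes, one bordering each other species. Its sampled lineage
starts in a uniformly chosen deme. The two demes on the border of $\pop X$ and $\pop Y$
form the {\it zone} $\XY$. At time $u_-/2$, each lineage crosses its border with
probability $1/2$. The two demes of the zone merge at time $\tau_\XY$. Lineages stay in
their zones until time $u_+$, when all demes merge into one population with
coalescence rate $1$.

The zone $\XY$ contains two lineages with probability $(n-1)^{-2}$. Let $\nu\ge0$ be
any bounded function supported in $(u_-/2,u_+]$ with integral less than $1/2$. Give the
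demes of the zone the coalescence rate
$$
\frac{\nu(u)}{\frac12-\int_0^u\nu}\quad\text{for }u<\tau_\XY,\qquad\qquad
\frac{\nu(u)}{1-\int_0^u\nu}\quad\text{for }u>\tau_\XY .
$$
Then two lineages in the zone coalesce with density $\nu$. So we can realize any
bounded functions $g_\XY\ge0$ on $I$ with $(n-1)^2\int_Ig_\XY\le1/4$.

Using~\eqref{eq:room}, fix $\lambda_0\in(\lambda,\Lambda)$ with
$4(n-1)^2\lambda_0|I|\le1$. The {\it baseline} densities of a species tree equal
$\eta/2$ on $[u_-,\tau_\XY)$ and $\lambda_0$ on $[\tau_\XY,u_+]$. Let $\tau$ be the
midpoint of $I$.

\paragraph{Proof of Claim~\ref{c:fail}}
Take the baseline model with $\tau_\AB=\tau-f$ and $\tau_\AC=\tau_\BC=\tau$. Its three
topology probabilities agree up to $O(f)$, and so do its three mean coalescence times.
Now add mass $1/8$ on $(u_-/2,u_-)$ to the function $\nu$ of zone $\AC$. This does not
affect (A1) or (A2). It moves probability $1/32$ from the symmetric outcome in which
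three lineages reach $u_+$ to an outcome with $T_\AC<u_-<u_+<T_\AB=T_\BC$. For small
$f$, the pair $\AC$ is then the most frequent cherry, has the smallest mean coalescence
time, and eventually has the smallest minimum. As explained in~\cite{Roch13}, each of the
seven methods follows one of these three criteria. \hfill$\Box$

\subsection{All methods}

We prove Claims~\ref{c:converse} and~\ref{c:rad}(b).

\paragraph{Definitions}
Take a reference tree in which $\pop A$, $\pop B$ and $\pop C$ split simultaneously at
$\tau$. The other species join one at a time, at the times $\tau+2j\sqrt w$,
$1\le j\le n-3$, unless stated otherwise. Let $P_0$ be the law of the alignment at one
locus under the baseline densities. Put
$$
\mu_0=(\lambda_0-\eta/2)\one_{[\tau-f,\tau)}.
$$
We identify a function with the measure that has it as density. We will choose a
function $\varphi$ on $I$ such that $\int\varphi=\int\mu_0$ and, between speciation
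times, $\varphi$ is $C^\beta$ with
\begin{equation}\label{eq:small}
|\varphi^{(j)}|\le\eps_1\qquad(0\le j\le\beta).
\end{equation}
Here $\eps_1=\min\{\eta/2,\lambda_0-\lambda,\Lambda-\lambda_0,M\}$. Adding
$\mu_0-\varphi$ to $g_\AB$ then gives a model in our class with $\tau_\AB=\tau-f$. Let
$P_1$ be its law. Exchanging $\pop B$ and $\pop C$ gives a model with another topology,
with law $P_2$. Both models are spread.

For any method, the two failure probabilities sum to at least $\frac12a^{2L}$, where
$a=\sum\sqrt{P_1P_2}$~\cite[Section~2.4]{Tsybakov09}. So one of its two decay rates is at
most $-2\ln a$. Write $\|v\|^2=\sum v^2/P_0$, the sum being over alignments. By the
triangle inequality and symmetry,
$$
1-a\le2\sum\big(\sqrt{P_1}-\sqrt{P_0}\big)^2
\le2\min\big\{\|P_1-P_0\|^2,\ \|P_1-P_0\|_1\big\}.
$$
It therefore suffices to bound this minimum.

Condition on the event that the lineages of $\pop A$ and $\pop B$ coalesce in $I$. Let
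$\Xi$ be the gene tree with the time of that node erased. Then $\Xi$ is independent of
$T_\AB$, and its law does not depend on $g_\AB$. Let $\Pi(u)$ be the law of the
alignment given $\Xi$ and $T_\AB=u$. For a signed measure $\mu$ on $I$, put
$$
Q\mu=\E_\Xi\int\Pi(u)\,\mu(du).
$$
The contribution of the complementary event depends on $g_\AB$ only through its integral,
which is unchanged. Hence
$$
P_1-P_0=Q(\mu_0-\varphi),\qquad P_0\ge\tfrac\eta2\,Q\one_I .
$$

\begin{lemma}\label{l:moments}
Let $z_0=e^{-\tau}$. Suppose that $\mu$ has total variation $|\mu|$, is supported where
$|e^{-u}-z_0|\le W$, and satisfies $\int e^{-ju}\mu(du)=0$ for all integers
$0\le j<\ell$. Then, for $2W\le R\le1$,
$$
\|Q\mu\|^2\le C\sqrt k\,|\mu|^2\,(W/R)^{2\ell}\,e^{CkR^2}.
$$
If $\ell>2k$, then $Q\mu=0$.
\end{lemma}

\paragraph{Proof}
Fix $\Xi$, and let $T'\ge u_+$ be the time of the parent of the node $\AB$. The three
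edges at that node have lengths $u$, $u$ and $T'-u$. Multiply their transition
probabilities and sum over the state of the node. The terms with a single exponential
factor vanish, which leaves a combination of $1$, $e^{-2u}$, $e^{-T'}$ and $e^{-T'-u}$.
So the probability $\pi_\chi(z)$ of each site pattern $\chi$ is a polynomial of degree at
most $2$ in $z=e^{-u}$, with bounded coefficients. It follows that $\Pi$ has degree at
most $2k$ in $z$, which proves the last assertion. Also $\sum_\chi\pi_\chi(z)=1$ for all
complex $z$. For $u\in I$ we have $\pi_\chi(e^{-u})\ge c$, because all pendant edges have
length at least $u_-$.

Let $u'$ be uniform on $[\tau,\tau+dk^{-1/2}]$. Then $P_0\ge ck^{-1/2}\E\,\Pi(u')$, and the
Cauchy--Schwarz inequality gives
$$
\|Q\mu\|^2\le C\sqrt k\ \sup_{\Xi,u'}\Big\|\int F(e^{-u})\,\mu(du)\Big\|_2^2,
\qquad F(e^{-u})=\frac{\Pi(u)}{\sqrt{\Pi(u')}} .
$$
Here $F$ is a polynomial with values in a Euclidean space indexed by alignments. Put
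$z'=e^{-u'}$. For complex $z$ with $|z-z_0|\le R$,
$$
\|F(z)\|_2^2=\Big(1+\sum_\chi\frac{|\pi_\chi(z)-\pi_\chi(z')|^2}{\pi_\chi(z')}\Big)^k
\le e^{Ck|z-z'|^2}\le Ce^{CkR^2}.
$$
Expand $F$ around $z_0$. The terms of degree less than $\ell$ integrate to zero. By
Cauchy's estimate, on the support of $\mu$ the remaining terms have total norm at most
$2(W/R)^\ell\sup_{|z-z_0|=R}\|F(z)\|_2$. \hfill$\Box$

\paragraph{Long loci}
Let $\varphi$ be constant on $I$. Then $\varphi=O(f)$, so~\eqref{eq:small} holds and
$\|P_1-P_0\|_1\le Cf$. Moreover $0\le Q\varphi\le CfP_0$, so $\|Q\varphi\|^2\le Cf^2$. If
$k\le f^{-2}$, Lemma~\ref{l:moments} with $\ell=0$, $W=f$ and $R=\max\{2f,k^{-1/2}\}$
gives $\|Q\mu_0\|^2\le Cf^2\sqrt k$. Hence, for all $k$,
\begin{equation}\label{eq:long}
\asp(f,k)\le Cf\min\{1,f\sqrt k\}.
\end{equation}
This proves the bound in Claim~\ref{c:converse} whenever $kw^2>c_1$, for any fixed $c_1>0$.

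\paragraph{Short loci}
Suppose that $kw^2\le c_1$, and put
$$
\ell=\min\left\{2k+1,\Big\lfloor\frac{c_1}{kw^2}\Big\rfloor\right\},\qquad
W=c_2\sqrt{\ell/k},\qquad R=2W.
$$
Since $\ell\le3k$, we can choose $c_2$ so small that $R\le1$, that
$|e^{-u}-z_0|\le W$ implies $u\in I$, and that the factor $e^{CkR^2}$ in
Lemma~\ref{l:moments} is at most $2^\ell$. We choose $c_1$ afterwards. Note that
\begin{equation}\label{eq:lW}
\ell/W\le\sqrt{c_1}/(c_2w).
\end{equation}
In particular, $W\ge2w\ge2f$ when $c_1$ is small.

Let $\mathsf T_j(\zeta)=\cos(j\arccos\zeta)$ be the Chebyshev polynomials. For
$|\zeta|<1$ and $|\zeta'|\le1/2$, define
$$
\Gamma(\zeta,\zeta')=\frac{(1-\zeta^2)^{\beta+1/2}}{\pi(1-\zeta'^2)^{\beta+1}}
\Big(1+2\sum_{j=1}^{\ell+2\beta+2}\mathsf T_j(\zeta)\mathsf T_j(\zeta')\Big),
$$
and let $\Gamma=0$ for $|\zeta|\ge1$. If $P$ has degree less than $\ell$, expanding
$(1-\zeta^2)^{\beta+1}P(\zeta)$ in Chebyshev polynomials gives
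\begin{equation}\label{eq:reproduce}
\int\Gamma(\zeta,\zeta')P(\zeta)\,d\zeta=P(\zeta').
\end{equation}
The chain rule gives $|\mathsf T_j^{(m)}(\zeta)|\le Cj^m(1-\zeta^2)^{-m}$ for
$m\le\beta$. Hence
$|\partial_\zeta^m\Gamma|\le C\ell^{m+1}(1-\zeta^2)^{1/2}$ for $m\le\beta$, and
$\Gamma$ is $C^\beta$ in $\zeta$ on the whole line. With $\zeta(u)=(e^{-u}-z_0)/W$, set
$$
\varphi(u)=\frac{e^{-u}}W\int\Gamma\big(\zeta(u),\zeta(u')\big)\,\mu_0(du').
$$
By~\eqref{eq:reproduce}, $\mu=\mu_0-\varphi$ satisfies the hypotheses of
Lemma~\ref{l:moments}, and $|\mu|\le Cf\ell$. Using~\eqref{eq:lW} and $f=w^{\beta+1}$,
$$
|\varphi^{(j)}|\le Cf(\ell/W)^{j+1}\le C\sqrt{c_1}/c_2\qquad(0\le j\le\beta).
$$
So~\eqref{eq:small} holds for small $c_1$. The lemma gives
$$
\|P_1-P_0\|^2\le Cf^2\sqrt k\,\ell^22^{-\ell}\le Cf^2\sqrt k\,e^{-\ell/2}.
$$
If $\ell\le2k$, then $\ell\ge c_1/(2kw^2)$ and this is the required bound. If
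$\ell=2k+1$, which is the case whenever $3k^2w^2\le c_1$, the lemma gives
$P_1=P_0=P_2$. This proves Claim~\ref{c:converse}. \hfill$\Box$

\paragraph{Clustered speciations}
For $n=3$, Claim~\ref{c:rad}(b) is~\eqref{eq:long}. For $n\ge4$, let $\ell=n-3$ and let
the other species join at the times $\tau+jDf$, $1\le j\le\ell$, for a large constant $D$.
Put
$$
\varphi(u)=a_je^{-u}\qquad\text{on }\big(\tau+(j-1)Df,\ \tau+jDf\big),\quad1\le j\le\ell,
$$
and $\varphi=0$ elsewhere. In the coordinate $\zeta=(z_0-e^{-u})/(z_0Df)$, the $j$-th
interval becomes an interval $I_j$ that tends to $(j-1,j)$ as $f\to0$. The moment
conditions of Lemma~\ref{l:moments} for $\mu=\mu_0-\varphi$ read
$$
\sum_{j=1}^\ell a_j\int_{I_j}\zeta^md\zeta=\frac1{z_0Df}\int\zeta^md\mu_0=O(1/D)
\qquad(0\le m<\ell).
$$
The limiting matrix does not depend on $D$. It is invertible, because a polynomial whose
integral vanishes on $\ell$ disjoint intervals has $\ell$ roots. So, for small $f$, there
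is a solution with $a_j=O(1/D)$, and~\eqref{eq:small} holds once $D$ is large. Now
$|\mu|\le Cf$. The lemma with $W=\ell Df$ and $R=\max\{2W,k^{-1/2}\}\le Ck^{-1/2}$ gives
$$
\|P_1-P_0\|^2\le Cf^2\sqrt k\,(f\sqrt k)^{2(n-3)} .
$$
This proves Claim~\ref{c:rad}(b). \hfill$\Box$

\subsection{Radiations}

We prove Claim~\ref{c:rad}(a). Constants may now depend on $\kappa$.

\paragraph{Definitions}
Let $r=2(n-1)$. Choose an integer $m\ge0$ with $\frac\kappa8(1+\frac1{2r})^m\ge2$, and put
$\beta_0=4^m$. Discard sites so that $k=\lceil f^{-\kappa}\rceil$. Define
$$
\Omega_0=k^{1/8},\qquad\Omega_{j+1}=\Omega_j^{1+1/(2r)},
$$
so that $\Omega_m\ge f^{-2}$. Let $p_\XY$ be the law of the number of sites at which
$\pop X$ and $\pop Y$ differ. We show that any two models with different topologies satisfy
\begin{equation}\label{eq:separate}
\max_{\XY}\|p_\XY-p'_\XY\|_1>\Omega_0^{-\beta_0}.
\end{equation}
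This is enough. Indeed, return the topology of any model whose laws $p_\XY$ are all within
$\Omega_0^{-\beta_0}/2$ of the empirical ones. By~\eqref{eq:separate}, the answer is correct
whenever the true model qualifies. By Hoeffding's inequality for each of the $k+1$
frequencies, the decay rate is at least $\Omega_0^{-2\beta_0}/(2(k+1)^2)\ge f^{C_0}$.

Since the topologies differ, some triple has $\tau_\AB\le\tau_\AC-f$ and
$\tau'_\AC\le\tau'_\AB-f$. So some pair has $|\tau_\XY-\tau'_\XY|\ge f$. Fix this pair. Let
$\chi$ be a fixed smooth function supported in the interior of $I$ and equal to $1$ on $I'$. Put
$$
\Delta=\chi\,(g_\XY-g'_\XY),\qquad\Phi(\omega)=\int\Delta(u)e^{i\omega u}du .
$$
By (A2), $|\Delta|\ge\lambda-\eta$ on an interval of length $f$. Thus
\begin{equation}\label{eq:L2}
\int\Delta^2\ge(\lambda-\eta)^2f .
\end{equation}
We assume that~\eqref{eq:separate} fails and contradict~\eqref{eq:L2}.

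\paragraph{Low frequencies}
Let $N=\lfloor k^{1/4}\rfloor$. We use two classical facts about the supremum norm on
$[0,1]$~\cite{DL93}. By Jackson's theorem, a $C^b$ function $v$ is within
$C_bN^{-b}\|v^{(b)}\|_\infty$ of a polynomial of degree at most $N$, for $N\ge b$. By
Markov's inequality, such a polynomial $P$ satisfies $\|P''\|_\infty\le4N^4\|P\|_\infty$.

The Bernstein operator $B_kP(q)=\E\,P(\mathrm{Bin}(k,q)/k)$ maps the polynomials of degree at
most $N$ to themselves, and
$$
\|B_kP-P\|_\infty\le\frac{\|P''\|_\infty}{8k}\le\frac12\|P\|_\infty .
$$
Every such $P$ therefore equals $B_k\tilde P$ for some $\tilde P$ with
$\|\tilde P\|_\infty\le2\|P\|_\infty$. So the two expectations of $P(q(T_\XY))$ differ by at
most $2\|P\|_\infty\Omega_0^{-\beta_0}$.

For $0\le\omega\le\Omega_0$, regard $\chi(u)e^{i\omega u}$ as a function of $q(u)$, extended by
zero to $[0,1]$. Its derivative of order $\beta_0$ is $O(\Omega_0^{\beta_0})$. Its real and
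imaginary parts are thus within $C(\Omega_0/N)^{\beta_0}\le C\Omega_0^{-\beta_0}$ of polynomials
of degree at most $N$. Hence
\begin{equation}\label{eq:low}
|\Phi(\omega)|\le C\Omega_0^{-\beta_0}\qquad(0\le\omega\le\Omega_0).
\end{equation}

\paragraph{Extrapolation}
The Tur\'an--Nazarov inequality~\cite{Nazarov94} implies the following. There is an absolute
constant $C_T$ such that, if $E(\omega)$ is a linear combination of $N'$ functions
$e^{iv\omega}$ with $v$ real, and $0<\Omega\le\Omega'$, then
$$
\sup_{[0,\Omega']}|E|\le(C_T\Omega'/\Omega)^{N'-1}\sup_{[0,\Omega]}|E| .
$$
The same holds for $E(\omega)=\sum_vP_v(\omega)e^{iv\omega}$ with polynomial coefficients and
$N'=\sum_v(\deg P_v+1)$. To see this, replace $\omega$ in each $P_v$ by
$(e^{i\epsilon\omega}-1)/(i\epsilon)$ and let $\epsilon\to0$.

The function $\Delta$ has bounded derivatives up to order $\beta_0$ away from at most $r$ points.
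For an integer $1\le b\le\beta_0$, integrating by parts $b$ times gives
\begin{equation}\label{eq:parts}
\omega^b\Phi(\omega)=E_b(\omega)+O(1),
\end{equation}
where $E_b$ has the form above with $N'\le rb$. Suppose that $|\Phi|\le C\Omega_j^{-b}$ on
$[0,\Omega_j]$. Then $|E_b|\le C$ on that interval. On $[0,\Omega_{j+1}]$ it follows that
$$
|E_b|\le C(\Omega_{j+1}/\Omega_j)^{rb}=C\Omega_j^{b/2}.
$$
Using~\eqref{eq:parts} for $\omega\ge\Omega_j$, and $\Omega_{j+1}\le\Omega_j^2$, we get
$$
|\Phi|\le C\Omega_j^{-b/2}\le C\Omega_{j+1}^{-b/4}\qquad\text{on }[0,\Omega_{j+1}].
$$
Starting from~\eqref{eq:low}, we apply this step with $b=4^m,4^{m-1},\ldots,4$. The result is
$|\Phi|\le C/\Omega_m$ on $[0,\Omega_m]$. For larger $\omega$, one integration by parts gives
$|\Phi(\omega)|\le C/\omega$. Since $\Delta$ is real, Plancherel's identity yields
$$
\int\Delta^2=\frac1\pi\int_0^\infty|\Phi|^2\le\frac C{\Omega_m}\le Cf^2 .
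$$
For small $f$ this contradicts~\eqref{eq:L2}, which proves~\eqref{eq:separate}.
\hfill$\Box$

\end{document}
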